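# How Many Heads Does It Take to Train Linear Attention? Global Convergence from Generic Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

One-layer linear attention trained on in-context regression is a standard model of Transformer optimization. Its gradient-flow guarantees start from initializations in which whole weight blocks are zero, and generic initialization has been left open. We study the multi-head model with these blocks free. We prove that every trajectory converges, and that global optimality of the limit depends on the number of heads $H$ in a non-monotone way. With $d$ covariates and $H\ge d$, almost every initialization reaches a global minimum for every nondegenerate, sign-symmetric task distribution. No smaller head count has this property. For Gaussian regression with condition number $\kappa$, the same guarantee holds at every prompt length when $2\le H\le d-C\kappa^2$, where $C$ is an absolute constant. In contrast, every $H$ with $d-\kappa^2<H<d$ admits an instance on which an open set of initializations is trapped. Thus two heads suffice when $\kappa\lesssim\sqrt d$, yet adding heads can destroy the guarantee. For isotropic noiseless data with $d\ge10$ and $H\ge2$, trapping occurs exactly when $H=d-1$ and the prompt has fewer than $d$ examples.

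## 1 Introduction

Transformers can solve a regression problem from examples supplied in the prompt (Garg et al., 2022). One layer of linear attention already does so by emulating a gradient step (von Oswald et al., 2023), and the global minimizers of its training loss are known (Ahn et al., 2023; Mahankali et al., 2024). The loss is nonconvex, however, so these results do not say whether training finds a minimizer.

Existing analyses of the dynamics restrict the initialization. R. Zhang et al. (2024) prove global convergence of gradient flow for one head, starting from a balanced point whose off-diagonal blocks vanish. They leave other random initializations as an open question. Y. Zhang et al. (2025) treat any number of heads but set the same blocks to zero. With merged query/key matrices, they find only two families of fixed points, the origin and the global minima, whatever the head count. Other guarantees change the algorithm. Yau et al. (2024) learn linear attention by regression in a lifted feature space, and Goel et al. (2026) train softmax attention with a preconditioned method.

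The zero blocks define an invariant set of measure zero. Away from it, two difficulties arise. The model acquires features that are even in the labels, and these create new critical points. Moreover, different heads can grow without bound while cancelling each other. The usual argument that a bounded loss and approximately balanced layers imply bounded weights (Bah et al., 2022) then fails.

The theory of factorized optimization explains why a sufficiently wide model has no spurious minima (Burer and Monteiro, 2005; Haeffele and Vidal, 2017). For strongly convex objectives, any width above a threshold set by the condition number and the rank of the solution suffices (R. Y. Zhang, 2022). We show that attention behaves differently: a narrow model can be safe when a wider one is not.

Our approach fixes the value block and minimizes exactly over the query/key block. Eliminating a linear block is the variable projection method of Golub and Pereyra (1973). J. Du et al. (2026) use such a profile objective for linear attention, with the value block eliminated. Eliminating the other block leaves a function of one subspace, whose dimension is the number of heads.

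We make four contributions. First, we prove that every gradient-flow trajectory is bounded and converges, without regularization. Second, we show that $d$ is the exact number of heads needed to guarantee global convergence from almost every initialization, although one head can represent the optimum. Third, for Gaussian data, we show that the unsafe head counts $H\ge2$ occupy a window just below $d$ whose width is of order $\min\{\kappa^2,d\}$. Finally, we locate this window exactly for isotropic data.

**Notation:** Let $D=d+1$ and write $\mathbb R^D=\mathbb R^d\oplus\operatorname{span}(e_y)$, where $e_y$ is the label coordinate. Norms and inner products are Euclidean or Frobenius unless marked otherwise. We write $\operatorname{sym}(A)=(A+A^\top)/2$, $\operatorname{col}U$ for a column space, and $P_Y$ for the orthogonal projection onto $Y$.

## 2 Methodology

### 2.1 Problem Formulation

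A prompt contains $N\ge1$ examples $z_i=(x_i,y_i)\in\mathbb R^D$ and a query $x_q\in\mathbb R^d$ with hidden label $y_q$. Head $l$ affects the prediction through the last row $u_l\in\mathbb R^D$ of its value matrix and the first $d$ columns $W^{(l)}\in\mathbb R^{D\times d}$ of its merged query/key matrix:

$$
\hat y=\sum_{l=1}^H u_l^\top G\,W^{(l)}x_q,\qquad G=\frac1N\sum_{i=1}^N z_iz_i^\top .
$$

As in Ahn et al. (2023), the query does not attend to itself. Collect the parameters in the $D\times H$ matrices

$$
U=[u_1,\dots,u_H],\qquad W_j=[W^{(1)}e_j,\dots,W^{(H)}e_j]\quad(j=1,\dots,d).
$$

We train $\theta=(U,W_1,\dots,W_d)$ by gradient flow on the population loss:

$$
L(\theta)=\tfrac12\mathbb E(\hat y-y_q)^2,\qquad \dot\theta=-\nabla L(\theta).
$$

Since $G$ is symmetric, the loss depends only on $S(\theta)=(S_1,\dots,S_d)$, where $S_j=\operatorname{sym}(UW_j^\top)$:

$$
L(\theta)=\ell(S(\theta)),\qquad \ell(S)=\tfrac12\mathbb E\Big(\sum_jx_{q,j}\langle G,S_j\rangle-y_q\Big)^2 .
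$$

Let $\ell^\star$ be the minimum of $\ell$ over all tuples of symmetric matrices. We say that **training succeeds** if, for Lebesgue-almost every $\theta(0)$, the flow converges to a point with $L=\ell^\star$. This covers i.i.d. Gaussian initialization at every scale. We say that **training can be trapped** if $\lim_tL(\theta(t))>\inf L$ on a nonempty open set of initializations.

### 2.2 The Value-Subspace Profile

For a subspace $\mathcal U\subseteq\mathbb R^D$, define

$$
\mathcal S(\mathcal U)=\{S:\ v^\top S_jv'=0\text{ for all }v,v'\in\mathcal U^\perp\text{ and all }j\}.
$$

With $U$ fixed, the query/key block reaches exactly $\mathcal S(\operatorname{col}U)$. One inclusion is immediate. For the other, if $F$ has orthonormal columns and $S\in\mathcal S(\operatorname{col}F)$, then

$$
S_j=\operatorname{sym}(FZ_j^\top),\qquad Z_j=(2I-FF^\top)S_jF. \tag{1}
$$

We therefore consider the profile

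$$
h(\mathcal U)=\min_{S\in\mathcal S(\mathcal U)}\ell(S)-\ell^\star
$$

on the Grassmannian of $H$-dimensional subspaces. A *second-order point* of $L$ or $h$ is a critical point with positive semidefinite Hessian.

## 3 Theoretical Analysis

We begin by reducing the long-time behavior of joint training to the geometry of $h$. We then give a guarantee for general data distributions. The last two subsections determine what happens with fewer than $d$ heads under Gaussian data. All proofs are in the appendix.

### 3.1 Convergence of Gradient Flow

**Assumption 1 (Nondegeneracy).** The moments $\mathbb E\|G\|^2\|x_q\|^2$ and $\mathbb Ey_q^2$ are finite, and $\mathcal Q(S):=\mathbb E(\sum_jx_{q,j}\langle G,S_j\rangle)^2>0$ for every $S\ne0$.

Under this assumption, $\ell(S)=\ell^\star+\frac12\mathcal Q(S-S^\star)$ for a unique $S^\star$, and $h$ is smooth. The sublevel sets of $L$ are still unbounded.

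**Theorem 1.** Under Assumption 1, the following hold for every $H\ge1$.

1. Every trajectory is bounded and converges to a critical point of $L$.
2. For almost every initialization, the limit either has $L=\ell^\star$, or has $\operatorname{rank}U=H\le d$ with $\operatorname{col}U$ a second-order point of $h$ at which $h>0$.
3. If $\mathcal U$ is a local minimizer of $h$, then $L(\theta(t))\ge\ell^\star+h(\mathcal U)$ for all $t$ on a nonempty open set of initializations.

The main step is boundedness. We replace each point of the trajectory by a bounded parameter that computes the same function. Its gradient is larger by a factor of at most $O(1+\|\theta\|)$, which is enough to control $\log(1+\|\theta\|)$.

### 3.2 A Guarantee for General Distributions

**Assumption 2 (Independent query and sign symmetry).** The query $x_q$ is independent of $G$. With $J=\operatorname{diag}(I_d,-1)$, the triples $(G,x_q,y_q)$ and $(JGJ,x_q,-y_q)$ have the same law.

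The second condition holds whenever negating all labels preserves the prompt distribution. It permits non-Gaussian covariates, nonlinear tasks and label noise. It gives $\ell(-JSJ)=\ell(S)$, where $J$ acts on each $S_j$. Uniqueness of $S^\star$ then implies

$$
S_j^\star=\operatorname{sym}(e_ym_j^{\star\top})\quad\text{for some }m_j^\star\in\mathbb R^d. \tag{2}
$$

Consequently $h(\mathcal U)=0$ whenever $e_y\in\mathcal U$, and $\min L=\ell^\star$ for every $H\ge1$.

**Theorem 2.** Under Assumption 1, training succeeds for $H\ge d+1$. Under Assumptions 1 and 2, it succeeds for $H\ge d$.

### 3.3 Gaussian Regression with Fewer Than $d$ Heads

**Assumption 3 (Gaussian regression).** The covariates and query are i.i.d. $\mathcal N(0,\Lambda)$. The task $w\sim\mathcal N(0,\Sigma_w)$ is independent of them, and $\Lambda,\Sigma_w\succ0$. Each label is $w^\top x$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma\ge0$.

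This implies Assumptions 1 and 2. Let $\kappa$ be the condition number of $\Omega=\Lambda^{1/2}\Sigma_w\Lambda^{1/2}$. For the usual choice $\Sigma_w=I$, it is the condition number of $\Lambda$.

**Theorem 3.** Under Assumption 3, training succeeds for every $N$ and $\sigma$ whenever

$$
2\le H\le d-10^5\kappa^2 .
$$

The proof tilts the value subspace toward $e_y$. This can increase the loss along one covariate direction, but it decreases the loss along the $d-H$ directions that no value vector uses. Each additional head removes one of those helpful directions. We have not optimized the constant, but the order $\kappa^2$ is necessary.

**Theorem 4.** Let $1\le H\le d-1$ and $\kappa>1$ satisfy

$$
(d-H)(N+H+1)<2H\kappa^2. \tag{3}
$$

Under Assumption 3 with $\Sigma_w=I$, $\Lambda=\operatorname{diag}(I_H,\kappa^{-1}I_{d-H})$ and any $\sigma$, training can be trapped. On an open set of trapped initializations, the loss never falls below $(d-H)/(2\kappa)$.

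The trap ignores the $d-H$ low-variance coordinates, and its cost can dominate the optimal risk. For $\sigma=0$ we have $\ell^\star\le d(d+1)/(2N)$. Taking $\kappa=\sqrt{d(N+d)}$ satisfies (3). For fixed $d$, the trapped loss is then at least of order $N^{-1/2}$, while the optimum is $O(N^{-1})$.

**Corollary 1.** Training succeeds for all distributions satisfying Assumptions 1 and 2 if and only if $H\ge d$. Moreover, fix $H\ge2$ and $\kappa>1$, and consider Gaussian instances with condition number at most $\kappa$.

- If $H\le d-10^5\kappa^2$ or $H\ge d$, training succeeds on all of them.
- If $d-\kappa^2<H<d$, then for each $N<H$ training can be trapped on one of them.

Indeed, (3) holds for all sufficiently large $\kappa$. It also holds when $d-H<\kappa^2$ and $N+1\le H$.

### 3.4 The Isotropic Case

The case $\kappa=1$ includes $\Lambda=\Sigma_w=I$. It also includes the setting $\Sigma_w=\Lambda^{-1}$ of Ahn et al. (2023), with arbitrary $\Lambda$.

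**Theorem 5.** Suppose Assumption 3 holds with $\kappa=1$ and $\sigma=0$, and let $H\ge2$.

1. If $H\ne d-1$, training succeeds for every $N$.
2. If $H=d-1$ and $N<d$, training can be trapped.
3. If $H=d-1$ and $N\ge d\ge10$, training succeeds.

The non-monotonicity therefore occurs on a single distribution. With $d=20$ and $N=10$, training succeeds with $2,\dots,18$ heads, can be trapped with $19$, and succeeds again with $20$ or more.

## 4 Conclusion

We determined how the number of heads governs gradient flow on linear attention from generic initialization. Exactly $d$ heads are needed in the worst case. For Gaussian data, all multi-head models are safe outside a window of width $O(\kappa^2)$ below $d$, and this order is sharp.

The results concern the population loss with merged query/key matrices, and they give no convergence rate. For the variant in which the query attends to itself, we prove only Theorem 1 and the guarantee for $H\ge d+1$ (Remark 1). Rates, the best constant in Theorem 3, and separate query and key matrices remain open.

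# Appendix

## A Proofs

We use three published facts.

- **(F1)** Let $f$ be real analytic, $K$ compact and $f_0\in\mathbb R$. There are $c,\delta>0$ and $\beta\in(0,1)$ such that $\|\nabla f\|\ge c|f-f_0|^\beta$ at all points of $K$ where $|f-f_0|<\delta$. Every bounded gradient-flow trajectory of $f$ converges to a critical point (Łojasiewicz, 1984).
- **(F2)** Let $g:\mathbb R^p\to\mathbb R^p$ be $C^1$ with everywhere invertible Jacobian. The points whose iterates converge to a fixed point with a Jacobian eigenvalue of modulus greater than one form a null set (Lee et al., 2019).
- **(F3)** Every local minimizer of a real analytic function is Lyapunov stable under its gradient flow (Absil and Kurdyka, 2006).

### A.1 Proof of Theorem 1

Let $R_j=\nabla_{S_j}\ell(S(\theta))$, which is symmetric. Then

$$
\nabla_UL=\sum_jR_jW_j,\qquad \nabla_{W_j}L=R_jU. \tag{4}
$$

It follows that $U^\top U-\sum_jW_j^\top W_j$ is constant along the flow. This is the balancedness law of S. Du et al. (2018).

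**Lemma 1.** For every $c>0$ there is $c'>0$ with the following property. If $\|S(\theta)\|\le c$ and $\|U^\top U-\sum_jW_j^\top W_j\|\le c$, then some $\theta'$ satisfies

$$
\|\theta'\|\le c',\qquad S(\theta')=S(\theta),\qquad \|\nabla L(\theta')\|\le c'(1+\|\theta\|)\|\nabla L(\theta)\|.
$$

*Proof.* Multiplying $U$ and all $W_j$ on the right by one orthogonal matrix preserves $S$ and every norm in the statement. We may therefore assume that $U$ has orthogonal columns. Split the heads as

$$
U=[FT,\ U^\circ],\qquad W_j=[W_j^\bullet,\ W_j^\circ].
$$

Here $F$ has orthonormal columns, $T\succeq I$ is diagonal, and the columns of $U^\circ$ have norm below one. Either group may be empty.

The diagonal entries of the balancedness matrix give $\sum_j\|W_j^\circ\|^2\le H(1+c)$. Hence

$$
S_j^\bullet:=S_j-\operatorname{sym}(U^\circ W_j^{\circ\top})=\operatorname{sym}(FTW_j^{\bullet\top})
$$

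is bounded in terms of $c$ and $H$. By (1), $S_j^\bullet=\operatorname{sym}(FZ_j^\top)$ with $\|Z_j\|\le2\|S_j^\bullet\|$. Define $\theta'$ by $U'=[F,U^\circ]$ and $W_j'=[Z_j,W_j^\circ]$. It is bounded and has the same $S$, hence the same $R$.

By (4), the gradient blocks for $U^\circ$ and $W_j^\circ$ are unchanged. The block for $Z_j$ satisfies $\|R_jF\|\le\|R_jFT\|$. For the remaining block, expand $2\sum_jR_jS_j^\bullet$ in both representations:

$$
\Big(\sum_jR_jZ_j\Big)F^\top+\sum_j(R_jF)Z_j^\top=\Big(\sum_jR_jW_j^\bullet\Big)(FT)^\top+\sum_j(R_jFT)W_j^{\bullet\top}.
$$

Since $F$ has orthonormal columns, this gives $\|\sum_jR_jZ_j\|\le(2\|\theta\|+\|Z\|)\|\nabla L(\theta)\|$. ∎

**Lemma 2.** Let $\theta$ be a second-order point of $L$ with $L(\theta)>\ell^\star$. Then $\operatorname{rank}U=H\le d$, and $\operatorname{col}U$ is a second-order point of $h$ at which $h>0$.

*Proof.* We have $R\ne0$. The first step is the standard rank-deficiency argument from factorized optimization. Suppose $Uq=0$ for a unit vector $q$. Along the line $(U+taq^\top,\,W_j+tb_jq^\top)$, the matrix $S_j$ becomes

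$$
S_j+t\operatorname{sym}(a(W_jq)^\top)+t^2\operatorname{sym}(ab_j^\top).
$$

The second derivative of $L$ at $t=0$ is therefore $2\sum_ja^\top R_jb_j$ plus a term independent of $b$. Choose $a$ with $R_ja\ne0$ for some $j$, and take $b_j=-\lambda R_ja$ with $\lambda$ large. The second derivative is then negative, a contradiction. Thus $\operatorname{rank}U=H$. Since $R_jU=0$ for all $j$ and $R\neq0$, we also have $H<D$.

The loss is convex in $W$, so $W$ minimizes $L(U,\cdot)$. Hence $h(\operatorname{col}U)=L(\theta)-\ell^\star>0$. Lift any smooth curve of subspaces through $\operatorname{col}U$ to a smooth full-rank curve $U(t)$ with $U(0)=U$. The linear map $W\mapsto S$ has constant rank along this curve, so the affine set of minimizers of $L(U(t),\cdot)$ varies smoothly. Let $W(t)$ be the projection of $W$ onto that set. Then

$$
h(\operatorname{col}U(t))=L(U(t),W(t))-\ell^\star
$$

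has zero first derivative and nonnegative second derivative at $t=0$. ∎

*Proof of Theorem 1.* The flow exists for all time because $\|\theta(t)-\theta(0)\|^2\le t\int_0^t\|\nabla L\|^2\le tL(\theta(0))$. The loss decreases to a limit $L_\infty$. If it reaches $L_\infty$ in finite time, the trajectory is stationary from then on. Assume otherwise.

By Assumption 1, $S(\theta(t))$ is bounded. Lemma 1 therefore applies along the whole trajectory with one constant $c'$. Applying (F1) on the ball of radius $c'$ gives, for some $c_1>0$ and all large $t$,

$$
(1+\|\theta\|)\|\nabla L(\theta)\|\ge c_1(L(\theta)-L_\infty)^\beta .
$$

Norm-weighted inequalities of this kind are a classical tool for studying gradient trajectories at infinity (see D'Acunto and Grandjean, 2005). Here we obtain

$$
\frac{d}{dt}\log(1+\|\theta\|)\le\frac{\|\nabla L\|}{1+\|\theta\|}=\frac{-\dot L}{(1+\|\theta\|)\|\nabla L\|}\le\frac{-\dot L}{c_1(L-L_\infty)^\beta}.
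$$

The right side is integrable because $\beta<1$. The trajectory is thus bounded, and it converges by (F1). This proves part 1.

The time-one map of the flow has an invertible Jacobian everywhere. At a critical point, that Jacobian is $\exp(-\nabla^2L)$. By (F2), almost every trajectory converges to a second-order point, and Lemma 2 gives part 2.

For part 3, choose $\theta_0$ with $\operatorname{col}U_0=\mathcal U$ and an optimal query/key block. All nearby $\theta$ satisfy

$$
L(\theta)\ge\ell^\star+h(\operatorname{col}U)\ge\ell^\star+h(\mathcal U)=L(\theta_0).
$$

By (F3), trajectories that start close enough to $\theta_0$ remain in this neighborhood. ∎

### A.2 Proof of Theorem 2

The case $H\ge d+1$ follows from Theorem 1. Let $H=d$, so that $\mathcal U=v^\perp$ for some nonzero $v=(v_x,v_y)$.

Independence gives $\mathcal Q(S)=\sum_{i,j}\Lambda_{ij}\langle S_i,Q_0S_j\rangle$, where $\Lambda=\mathbb Ex_qx_q^\top$ and $Q_0A=\mathbb E[\langle G,A\rangle G]$. Both $\Lambda$ and $Q_0$ are positive definite by Assumption 1. The constraint $S\in\mathcal S(\mathcal U)$ reads $\langle vv^\top,S_j\rangle=0$ for all $j$. Minimizing under this constraint and using (2) gives

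$$
h(v^\perp)=\frac{v_y^2\,b^\top\Lambda b}{2q(v)},\qquad b_j=v_x^\top m_j^\star,\qquad q(v)=\langle vv^\top,Q_0^{-1}vv^\top\rangle .
$$

The quartic form $q$ is positive away from zero, and sign symmetry makes it even in $v_y$. Thus

$$
q(v)=q_0(v_x)+q_2(v_x)v_y^2+q_4v_y^4,
$$

where $q_4>0$ and $q_0(v_x)>0$ for $v_x\neq0$.

Suppose $h(v^\perp)>0$. Then $v_x$ and $v_y$ are both nonzero. Along the curve $v(t)=(v_x,e^tv_y)$,

$$
1/h=c_0e^{-2t}+c_1+c_2e^{2t},\qquad c_0,c_2>0.
$$

If $h'=0$ at $t=0$, then $h''=-h^2(1/h)''<0$ there. So $h$ has no second-order point of positive value, and Theorem 1 applies. ∎

### A.3 Proof of Theorem 3

An invertible linear change of the covariates, or a rescaling of the labels, acts on the Grassmannian by a diffeomorphism and multiplies $h$ by a positive constant. It therefore preserves local minimizers and second-order points of $h$. When studying $h$, we may assume

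$$
\Lambda=I,\qquad \Sigma_w=\Omega,\qquad \|\Omega\|_{\rm op}=1 .
$$

Put $k=d-H\ge1$ and

$$
\tau=\operatorname{tr}\Omega+\sigma^2,\qquad \tau_2=\operatorname{tr}\Omega^2,\qquad \Gamma=\frac{(N+1)\Omega+\tau I}{N},\qquad M=\Gamma^{-1}\Omega .
$$

The extreme eigenvalues of $\Gamma$ are $\gamma_+=(N+1+\tau)/N$ and $\gamma_-=((N+1)/\kappa+\tau)/N$.

**Lemma 3.** Write $S_j=\begin{pmatrix}A_j&m_j/2\\ m_j^\top/2&c_j\end{pmatrix}$ and $\tilde A_j=A_j+c_j\Omega$. Then $m_j^\star=Me_j$, and

$$
2(\ell(S)-\ell^\star)=\sum_j\Big[(m_j-m_j^\star)^\top\Gamma(m_j-m_j^\star)+(\operatorname{tr}\tilde A_j+c_j\sigma^2)^2+\frac2N\|\tilde A_j\|^2+V_0c_j^2\Big], \tag{5}
$$

where $NV_0=2(N+1)\tau_2+2\tau^2$.

*Proof.* Averaging over the query gives $2\ell=\sigma^2+\sum_j\mathbb E(\langle G,S_j\rangle-w_j)^2$. Drop the index on $A,m,c$ and set $g=N^{-1}\sum_iy_ix_i$. Then

$$
\langle G,S_j\rangle-w_j=(m^\top g-w_j)+\frac1N\sum_i(x_i^\top Ax_i+cy_i^2).
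$$

Under negation of $w$ and the noise, the first term is odd and the second is even. They are therefore orthogonal.

Gaussian fourth moments give $\mathbb Egg^\top=\Gamma$, and $\mathbb Egw^\top=\Omega$. The first term has second moment $m^\top\Gamma m-2m^\top\Omega e_j+\Omega_{jj}$.

Let $\chi=\|w\|^2+\sigma^2$. Given $w$, the second term has mean $\operatorname{tr}A+c\chi$ and variance $\frac2N(\|A\|^2+2c\,w^\top Aw+c^2\chi^2)$. Substituting $\mathbb E\chi=\tau$ and $\operatorname{Var}\chi=2\tau_2$, and completing squares, gives (5). ∎

For a $k$-dimensional subspace $Y\subset\mathbb R^d$ and a unit vector $e\in\mathbb R^d$ orthogonal to $Y$, define the smooth curve

$$
\mathcal U_r=\big(Y\oplus\operatorname{span}(e_y+re)\big)^\perp .
$$

Every $\mathcal U$ with $h(\mathcal U)>0$ has this form for some $r\ge0$. Indeed, $e_y\notin\mathcal U$, so $\mathcal U^\perp\not\subset\mathbb R^d$, and we take $Y=\mathcal U^\perp\cap\mathbb R^d$.

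Let $\Pi$ be the orthogonal projection from $\mathbb R^d$ to $Y\oplus\operatorname{span}(e)$. Using subscripts for matrix blocks, set

$$
\omega=P_Y\Omega e,\qquad \tau_Y=\operatorname{tr}\Omega_{YY}+\sigma^2,\qquad \rho=\frac{2(NH+2)}{N(H-1)+2},
$$

$$
a=\Omega_{ee}+\frac{N\tau_Y}{NH+2},\qquad V=V_0+\frac2N\|\Omega_{YY}\|^2+\frac{2\tau_Y^2}{NH+2}.
$$

**Lemma 4.** For $r\ne0$, let $s=r^{-2}$. On $Y\oplus\operatorname{span}(e)$, define

$$
\Delta=NP_Y+\frac N\rho ee^\top,\qquad \zeta=2\omega+(a-s)e,\qquad B(s)=\Pi\Gamma^{-1}\Pi^\top+\frac\Delta s+\frac{\zeta\zeta^\top}{sV}.
$$

Then

$$
h(\mathcal U_r)=\varphi(s):=\tfrac12\operatorname{tr}\big(B(s)^{-1}\Pi M^2\Pi^\top\big). \tag{6}
$$

*Proof.* The minimization in (5) separates over $j$. For each $j$, the constraints are

$$
A_{YY}=0,\qquad m_Y=-2rA_{Ye},\qquad m_e=-rA_{ee}-c/r .
$$

In particular, $\tilde A_{YY}=c\Omega_{YY}$. All entries of $\tilde A$ involving the other $H-1$ covariate directions are free. At the optimum, the off-diagonal ones vanish and the diagonal ones are equal. Minimizing over their common value replaces their cost and the trace term by

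$$
\frac{2(\tilde A_{ee}+c\tau_Y)^2}{N(H-1)+2}.
$$

This expression is also correct for $H=1$. Completing a square gives

$$
\frac2N\tilde A_{ee}^2+\frac{2(\tilde A_{ee}+c\tau_Y)^2}{N(H-1)+2}=\frac\rho N\xi_e^2+\frac{2c^2\tau_Y^2}{NH+2},\qquad \xi_e:=\tilde A_{ee}+\frac{cN\tau_Y}{NH+2}.
$$

With $\xi_Y:=2\tilde A_{Ye}$, the remaining problem is

$$
\min_{m,\xi,c}\ (m-m_j^\star)^\top\Gamma(m-m_j^\star)+\xi^\top\Delta^{-1}\xi+Vc^2\quad\text{subject to}\quad \Pi m=r(c\zeta-\xi).
$$

For $K\succ0$ and surjective $C$, the minimum of $z^\top Kz$ subject to $Cz=b$ is $b^\top(CK^{-1}C^\top)^{-1}b$. Our minimum is therefore $(\Pi m_j^\star)^\top B(s)^{-1}\Pi m_j^\star$. Summing over $j$ proves (6). ∎

*Proof of Theorem 3.* We will show that, for every $Y$ and $e$,

$$
\varphi'(s)>0\ \text{ for all }s>0,\qquad \liminf_{s\to\infty}s^2\varphi'(s)>0. \tag{7}
$$

The first property excludes critical points with $r>0$. Integrating the second gives $h(\mathcal U_r)\le h(\mathcal U_0)-cr^2$ for small $r$ and some $c>0$. This excludes second-order points with $r=0$. Theorem 1 then completes the proof.

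Let $X=B^{-1}\Pi M^2\Pi^\top B^{-1}\succ0$ and $\zeta_0=2\omega+ae$. Differentiation gives

$$
-s^2B'(s)=\Delta+\frac{\zeta_0\zeta_0^\top}{V}-\frac{s^2}{V}ee^\top .
$$

Since $H\ge2$, we have $2\le\rho\le4$. Hence

$$
2s^2\varphi'(s)\ge\frac N4\operatorname{tr}X-\frac{s^2}{V}e^\top Xe. \tag{8}
$$

If $s^2\le NV/4$, the right side is positive because $\operatorname{tr}X>e^\top Xe$.

Now suppose $s^2>NV/4$. Since $1\le\tau_2\le\tau$ and $\tau_Y\le\tau$, the definitions give

$$
NV\ge2\tau^2,\qquad 2\gamma_+\le V\le3\tau\gamma_+,\qquad a\le1+\tau/2 .
$$

Thus $s>\tau/\sqrt2$. Also $\tau\ge d/\kappa\ge100$, so $a\le0.51\tau$ and

$$
\|\zeta\|\ge s-a\ge s/4 .
$$

Write $B=B_0+\zeta\zeta^\top/(sV)$ and $\kappa_\Gamma=\gamma_+/\gamma_-$. The eigenvalues of $B_0$ lie between

$$
b_-=\frac1{\gamma_+}+\frac N{4s}\quad\text{and}\quad b_+=\frac1{\gamma_-}+\frac Ns,
$$

and $b_+/b_-\le4\kappa_\Gamma$. The extreme eigenvalues of $M$ are $\mu_+=1/\gamma_+$ and $\mu_-=1/(\kappa\gamma_-)$, so $\mu_+/\mu_-=\kappa/\kappa_\Gamma$.

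*The positive term in (8).* By interlacing, at least $k$ eigenvalues of $B$ are at most $b_+$. Hence $\operatorname{tr}X\ge\mu_-^2k/b_+^2$. Using $N\gamma_-\ge\tau$,

$$
\frac{Vb_+^2}{N}\le\frac{2V}{N\gamma_-^2}+\frac{2NV}{s^2}\le6\kappa_\Gamma+8\le14\kappa_\Gamma .
$$

Therefore

$$
\frac N4\operatorname{tr}X\ge\frac{\mu_-^2V}{\kappa_\Gamma}\cdot\frac k{56}. \tag{9}
$$

*The negative term in (8).* Put $q=\zeta^\top B_0^{-1}\zeta$. Then $q\ge\|\zeta\|^2/b_+$ and $\|B_0^{-1}\zeta\|^2\le q/b_-$. The Sherman–Morrison formula gives

$$
\|B^{-1}\zeta\|=\frac{\|B_0^{-1}\zeta\|}{1+q/(sV)}\le\frac{sV}{\sqrt{qb_-}}\le\frac{sV}{\|\zeta\|}\sqrt{\frac{b_+}{b_-}}\le8V\sqrt{\kappa_\Gamma}.
$$

Moreover, $\|2\omega\|=\|P_Y(2\Omega-I)e\|\le1$ and $\|B^{-1}\|_{\rm op}\le\gamma_+\le V/2$. The identity $(s-a)e=2\omega-\zeta$ now yields $s\|B^{-1}e\|\le34V\sqrt{\kappa_\Gamma}$. Hence

$$
\frac{s^2}{V}e^\top Xe\le1156\,\mu_+^2V\kappa_\Gamma=\frac{\mu_-^2V}{\kappa_\Gamma}\cdot1156\,\kappa^2. \tag{10}
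$$

Since $k\ge10^5\kappa^2>56\cdot1156\,\kappa^2$, (8)–(10) bound $s^2\varphi'(s)$ below by a positive number independent of $s$. This proves (7). ∎

### A.4 Proof of Theorem 4

Put $\epsilon=1/\kappa$. After whitening, $\Omega=\operatorname{diag}(I_H,\epsilon I_k)$, and the labels need no rescaling. Let $\mathcal U_0$ be the span of the first $H$ coordinates, and let $Y$ be the span of the next $k$. Parametrize nearby subspaces as

$$
\{u+Zu+(z^\top u)e_y:\ u\in\mathcal U_0\},\qquad Z:\mathcal U_0\to Y,\quad z\in\mathcal U_0 .
$$

The profile is invariant under orthogonal changes of the covariates that commute with $\Omega$. Negating $\mathcal U_0$ sends $(Z,z)$ to $(-Z,-z)$, so $\mathcal U_0$ is critical. Negating $Y$ sends $(Z,z)$ to $(-Z,z)$, so the Hessian has no mixed block. It remains to check the two diagonal blocks.

If $z=0$, the subspace $\mathcal U$ lies in $\mathbb R^d$. The constraints force $m_j\in\mathcal U$ and $c_j=0$, and they permit $A_j=0$. With $P=P_{\Gamma^{1/2}\mathcal U}$, (5) gives

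$$
2h=\operatorname{tr}\big((I-P)\Gamma^{-1}\Omega^2\big)=\frac{k\epsilon^2}{\gamma_-}+\Big(\frac1{\gamma_+}-\frac{\epsilon^2}{\gamma_-}\Big)\|P_YP\|^2 .
$$

The coefficient in parentheses is positive because $\gamma_-\ge\epsilon\gamma_+$ and $\epsilon<1$. Also $\|P_YP\|^2=(\gamma_-/\gamma_+)\|Z\|^2+O(\|Z\|^4)$. So this block is positive definite.

If $Z=0$ and $z=-re$ for a unit vector $e$, the subspace is $\mathcal U_r$. Here $\omega=0$ and $B(s)$ is diagonal. Expanding (6) gives

$$
2h(\mathcal U_r)=\frac{k\epsilon^2}{\gamma_-}+\Big(\frac V{\gamma_+^2}-Nk\epsilon^2\Big)r^2+O(r^4).
$$

We have $NV\ge2((N+1)H+\tau^2)$. By Cauchy–Schwarz,

$$
(N\gamma_+)^2=(N+1+\tau)^2\le\Big(1+\frac{N+1}H\Big)\big((N+1)H+\tau^2\big).
$$

Thus $V/\gamma_+^2\ge2NH/(N+H+1)$, which exceeds $Nk\epsilon^2$ by (3).

Hence $\mathcal U_0$ is a strict local minimizer of $h$, with value $k\epsilon^2/(2\gamma_-)>0$. Theorem 1 shows that training can be trapped. The optimal tuple at $\mathcal U_0$ has $S_j=0$ for $j>H$. Each such coordinate contributes $\mathbb Ew_j^2/2=\epsilon/2$ to the loss, which gives the stated lower bound.

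For the comparison following the theorem, let $\sigma=0$. Then

$$
2\ell^\star=\operatorname{tr}\big(\Omega\Gamma^{-1}(\Gamma-\Omega)\big)\le\operatorname{tr}(\Gamma-\Omega)\le d(d+1)/N. \qquad∎
$$

### A.5 Proof of Theorem 5

Theorem 2 covers $H\ge d$, so assume $k\ge1$. Now $\Omega=I$ and $\omega=0$. With $n=N+d+1$, we have

$$
\Gamma=\frac nNI,\qquad a=\frac{Nd+2}{NH+2},\qquad NV=2dn+2ka .
$$

Set $x=s/n$, $\alpha=a/n$ and $\nu=NV/n^2=2(d+k\alpha)/n$. Formula (6) becomes

$$
\frac{2n}N\,h=f(x):=\frac{kx}{1+x}+\frac{\nu x}{q(x)},\qquad q(x)=(x-\alpha)^2+\nu x+\frac\nu\rho. \tag{11}
$$

This expression does not depend on $Y$ or $e$. Since $a\le d/H$,

$$
\alpha\le\frac d{Hn}\le\frac\nu{2H}. \tag{12}
$$

As $r\to0$, we have $1/x=nr^2$ and

$$
f=k+(\nu-k)nr^2+O(r^4). \tag{13}
$$

*Part 2.* If $k=1$ and $N<d$, then $n\le2d$, so $\nu>1$. By (13), every $H$-dimensional subspace of $\mathbb R^d$ is a local minimizer of $h$ with positive value. Theorem 1 applies.

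For the other two parts, it suffices by (13) and Theorem 1 to prove that $\nu<k$ and $f'>0$. Let $p=\sqrt{\nu/k}$. We have

$$
f'(x)=\frac k{(1+x)^2}-\frac{\nu(x^2-q(0))}{q(x)^2},\qquad q(0)>0 .
$$

So $f'>0$ follows if $q(x)\ge px(1+x)$ for all $x\ge0$. The difference of the two sides is $(1-p)x^2-(p-\nu+2\alpha)x+q(0)$. It is therefore enough to show

$$
p<1,\qquad \max\{p-\nu+2\alpha,0\}^2\le4(1-p)\big(\alpha^2+\nu/\rho\big). \tag{14}
$$

*Part 1.* Let $k\ge2$. Since $\alpha<1$ and $n\ge d+2$, we have $n\nu<2d+2k\le kn$. Thus $p<1$. By (12), $\nu-2\alpha\ge\nu/2\ge p^2$, so the left side of the second inequality in (14) is at most $p^2(1-p)^2$. Since $\rho\le4$, the right side is at least $(1-p)\nu\ge(1-p)p^2$. This proves (14).

*Part 3.* Let $k=1$ and $N\ge d\ge10$. Then $n\ge2d+1$, and (12) gives $2\alpha\le1/H$. Hence $1-\nu\ge(H-1)/(Hn)>0$, and

$$
u:=1-p\ge\frac{1-\nu}2\ge\frac{H-1}{2Hn}.
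$$

The second inequality in (14) reads $(pu+2\alpha)^2\le4u(\alpha^2+p^2/\rho)$. Rearranging and dividing by $p^2u$ turns it into

$$
u+\frac{4\alpha}p\Big(1+\frac\alpha u\Big)\le\frac4\rho .
$$

By (12), $4\alpha/p\le2/H$ and $\alpha/u\le2d/(d-2)$. Also $u\le1$ and $4/\rho\ge2-2/H$. The right side therefore exceeds the left by at least

$$
1-\frac2{d-1}\Big(2+\frac{2d}{d-2}\Big)=1-\frac8{d-2}\ge0. \qquad∎
$$

### A.6 Remarks on the Hypotheses

**Remark 1.** In R. Zhang et al. (2024) and Y. Zhang et al. (2025), the query attends to itself. This adds $z_qz_q^\top/N$ to $G$, where $z_q=(x_q,0)$. Theorem 1 and the first statement of Theorem 2 use only Assumption 1 and the symmetry of $G$, so they apply to this model too. Assumption 1 still holds for Gaussian regression. The added term does not change the conditional variance of the prediction given $x_q$. By the computation in Lemma 3, the mean of that variance is

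$$
\sum_j\Big(m_j^\top\Gamma m_j+\frac2N\|\tilde A_j\|^2+V_0c_j^2\Big),
$$

which is positive for $S\ne0$.

**Remark 2.** The hypothesis $H\ge2$ in Theorems 3 and 5 cannot be dropped. Formula (11) also holds for $H=1$, with $\rho=N+2$. Fix $d\ge2$ and let $N\to\infty$. Then $f(\alpha)\to d/(d+1)$, $f(N^{-1/2})\to0$ and $f(1)\ge1/2$. For large $N$, the function $f$ therefore has a positive local minimum in $(\alpha,1)$, and Theorem 1 shows that training can be trapped.
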